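# The Optimal Probability of Correct Selection in Large-Scale Ranking and Selection, and a Rule That Attains It at Every Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-budget ranking and selection (R&S) spends $T$ simulation replications on $k$ designs in order to find the one with the best mean. A budget proportional to $k$ is known to keep the probability of correct selection (PCS) away from zero as $k$ grows. We determine the largest PCS that such a budget can buy, configuration by configuration and over all sequential policies. As $k\to\infty$, the optimal PCS converges, uniformly in $T$, to the value of a stopping problem for a single design. One index algorithm attains this value at all budgets simultaneously. It needs only the output law of the best design, and when that design is not isolated from the others it needs only $k$. We also characterize what is attainable when the best design is isolated and its law is unknown. For normal outputs we obtain closed forms, which show in what sense the budget-adaptive rule of Cao et al. (2023) is optimal among dynamic policies and how it must be corrected.

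## 1. Introduction

Ranking and selection (R&S) compares finitely many system designs through stochastic simulation. Under a fixed budget, a policy distributes $T$ replications among $k$ designs and then names one of them. Its quality is measured by the probability of correct selection (PCS).

The optimal computing budget allocation (OCBA) of Chen et al. (2000) samples each inferior design in proportion to $I_i=\sigma_i^2/\delta_i^2$, its variance divided by its squared gap to the best. Cao et al. (2023) argue that these proportions should depend on the budget when $k$ is large. Using a Bonferroni bound and a Taylor expansion, they arrive at proportions of the form $I_i(\lambda-2\log I_i)$. They leave two problems open: to find a truly optimal rule, and to account for dynamic feedback without the curse of dimensionality.

In this paper, we solve both problems in the limit $k\to\infty$. Let $P^*$ be the law of the output sequence of the best design, and let $Q$ be that of a randomly chosen inferior design. Think of a stopping time $\tau$ as the moment at which a design is abandoned, and put

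$$
\Psi(c)=\max\{P^*(\tau=\infty):\ E_Q\tau\le c\}. \tag{1}
$$

The contributions are the following.

1. **The optimal PCS.** It equals $\Psi(T/k)+o(1)$, uniformly in $T$ (Theorem 1). The upper bound holds even for policies that know the whole configuration except its labels. Outputs need not be normal.
2. **The attainable performance when the best design is unknown.** The attainable PCS curves are exactly those of single-design stopping rules. For normal outputs with a common variance, thresholds on the sample mean suffice (Theorem 2).
3. **Closed-form allocations.** When gaps are small and groups of designs differ in variance, the optimal mean allocation is $I_i(\lambda-2\log I_i)_+$. With a common variance and a high PCS, the same correction appears with $I_i$ inside the logarithm replaced by the total over its group (Theorem 3).
4. **One algorithm for all budgets.** It attains the optimum without knowing $T$ or the inferior designs. If the best design is not isolated, it needs no model at all (Theorem 4). It then also attains the limiting value of the Bayesian dynamic program without knowing the prior (Corollary 1).

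## 2. Related literature

One stream of work optimizes a static allocation (Chen et al., 2000; Glynn and Juneja, 2004), with finite-budget refinements by Cao et al. (2023) and Shi et al. (2024). For fixed $k$, tracking such an allocation need not give a good error exponent (Li and Wan, 2026), and in general no procedure matches the best static exponent on every instance (Degenne, 2023; Goldberger, 2026). A second stream treats R&S as a dynamic program (Frazier et al., 2008; Peng et al., 2018). Constant-factor approximations are known for its expected-value version (Guha, 2026).

The closest work concerns large $k$. Hong et al. (2022) show that a linear budget is necessary and sufficient for a non-vanishing PCS. Li et al. (2025) show that greedy procedures achieve this order, and analyze their limiting PCS through boundary crossings of single designs. Hassidim et al. (2020) obtain a sharp worst-case constant for elimination algorithms at high confidence. Simchowitz et al. (2017) and Chen et al. (2017) bound the sample complexity of a randomly relabeled instance up to constant or larger factors, the latter through an entropy of the gaps. These results give orders of magnitude or treat particular classes of procedures. To our knowledge, the optimal PCS of a given large configuration has not been determined before.

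We borrow several ideas. Problem (1) is a problem about tests of power one (Robbins and Siegmund, 1974; Lorden, 1977; Fellouris and Tartakovsky, 2012). Single-stream stopping rules are known to minimize the expected time to find some good stream in an unlimited independent supply (Lai et al., 2011; Chandrasekaran and Karp, 2014; Schmit et al., 2019). Here there is only one correct answer, the budget is a hard constraint, and the designs are dependent through their labels. For non-sequential problems, comparing permutation-invariant and coordinatewise rules is a theme of compound decision theory (Hannan and Robbins, 1955; Greenshtein and Ritov, 2009). Our index is of the type introduced by Gittins (1979), and our final stage is a halving scheme in the style of Even-Dar et al. (2006) and Karnin et al. (2013).

Section 3 formulates the problem, Section 4 states the results, Section 5 works out examples, and Section 6 concludes. All proofs are in the appendices.

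## 3. Problem formulation

We use the following notation. The best design is the one with the largest mean.

| Symbol | Meaning |
|---|---|
| $k,\ T$ | Number of designs and simulation budget |
| $P_\theta,\ \mu(\theta)$ | Output law and mean under parameter $\theta\in\Theta$ |
| $\theta_1,\dots,\theta_{k-1}$ | Parameters of the inferior designs, which are non-random and may depend on $k$ |
| $F_k$ | Empirical distribution of $\theta_1,\dots,\theta_{k-1}$ |
| $\theta_0,\ G_k$ | Parameter of the best design and its distribution |
| $Q_k,\ P_k^*$ | Law of an output sequence whose parameter is drawn once from $F_k$, or from $G_k$ |

Given the parameters, all outputs are independent. A fixed configuration corresponds to a point mass $G_k$. Allowing a general $G_k$ lets us also describe uncertainty about the best design.

**Assumption 1.** $\Theta$ is a compact metric space. The laws $P_\theta$ have positive densities $p_\theta(x)$ with respect to a common $\sigma$-finite measure, continuous in $\theta$ for each $x$. Their second moments are at most $B^2$. Finally, $F_k\to F$ and $G_k\to G$ weakly.

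Define $Q$ and $P^*$ from $F$ and $G$ in the same way. The mixture densities converge pointwise, so Scheffé's lemma gives, for each fixed $H$,

$$
Q_k\to Q\quad\text{and}\quad P_k^*\to P^*\quad\text{in total variation on the first }H\text{ outputs}. \tag{2}
$$

The designs are presented in uniformly random order. A policy chooses each replication using all earlier outputs, and may randomize. It may know $\theta_1,\dots,\theta_{k-1}$ and $G_k$, but not the order. Our benchmark is

$$
\text{Problem }\mathcal P:\qquad V_k(T)=\sup\{\mathrm{PCS}:\ \text{at most }T\text{ replications are used}\}.
$$

The PCS of any procedure that treats labels symmetrically is at most $V_k(T)$. This includes OCBA and greedy procedures with random tie-breaking.

A *rule* is a randomized stopping time $\tau\in\{0,1,\dots,\infty\}$ for the outputs of one design. We call (1) Problem $\mathcal P1$. Its finite-horizon version is

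$$
\Psi_H(c)=\max\{P^*(\tau=H):\ \tau\le H,\ E_Q\tau\le c\}.
$$

**Lemma 1.** *Under Assumption 1, both maxima are attained. The functions $\Psi_H$ and $\Psi$ are nondecreasing, concave, continuous and at most $\min(c,1)$. Moreover, $\Psi_H\downarrow\Psi$ as $H\to\infty$.*

*Proof:* See Appendix A.1.

## 4. Budget allocation strategy

Section 4.1 reduces Problem $\mathcal P$ to Problem $\mathcal P1$. Section 4.2 evaluates the resulting allocation for normal outputs, and Section 4.3 gives the algorithm.

### 4.1. Optimal probability of correct selection

**Proposition 1.** *Under Assumption 1, if $T/k\to c\in(0,\infty)$, then $\limsup_k V_k(T)\le\Psi(c)$.*

*Proof:* See Appendix B.1.

There are two obstacles. A policy that knows the configuration can learn about one design by examining the others. Also, the PCS concerns a single design, to which no law of large numbers applies. The proof hides the best design among a positive fraction of inferior designs whose first $H$ outputs have the same law as its own. The fraction of this group that a policy can retain satisfies an exponential tail bound, which is strong enough to absorb the dependence.

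To attain the bound, near-ties must not consume the whole budget.

**Assumption 2.** There is a number $\mu^*$, possibly depending on $k$, with $\mu(\theta_0)\ge\mu^*$ almost surely and $\delta_j:=\mu^*-\mu(\theta_j)>0$ for $j\ge1$. For some constants $C$ and $\beta>2$,

$$
\#\{j\ge1:\delta_j\le x\}\le Ckx^\beta\qquad\text{for all }x>0\text{ and all }k.
$$

This holds whenever the gaps are bounded away from zero. In particular, Assumptions 1 and 2 cover the setting of Cao et al. (2023) along any subsequence on which $F_k$ converges. Example 3 shows that linear budgets can fail completely at $\beta=2$.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$
\lim_{k\to\infty}\ \sup_{T\ge0}\ \big|V_k(T)-\Psi(T/k)\big|=0,
$$

*and $\Psi(c)\to1$ as $c\to\infty$.*

Next suppose that the best parameter is only known to lie in a set $\Theta^*$. Let $\mathrm{PCS}_k(\theta)$ be the PCS of a policy when $\theta_0=\theta$.

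**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $\theta_0=\theta$ for every $\theta\in\Theta^*$, with one fixed $\mu^*$. Let $T/k\to c\in(0,\infty)$. For $\varphi:\Theta^*\to[0,1]$, the following are equivalent.*

- *Some sequence of policies, not depending on $\theta$, has $\liminf_k\mathrm{PCS}_k(\theta)\ge\varphi(\theta)$ for all $\theta\in\Theta^*$.*
- *Some rule with $E_Q\tau\le c$ has $P_\theta(\tau=\infty)\ge\varphi(\theta)$ for all $\theta\in\Theta^*$.*

*For normal outputs with a common variance, the rule can be chosen to stop at time zero with a fixed probability, and otherwise at the first $n$ for which the sample mean is at most a constant $b_n\in[-\infty,\infty]$.*

*Proof:* See Appendix C.2.

Different values of $\theta$ can call for different rules, so some information about an isolated best design is indispensable.

**Proposition 2.** *Let outputs be normal with a common variance, and let every inferior mean be zero. For any $c>0$, no sequence of policies with $T/k\to c$ attains the optimal limiting PCS at two different positive values of the best mean.*

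*Proof:* See Appendix B.2.

### 4.2. Budget-adaptive allocation rule

An optimal rule for Problem $\mathcal P1$ gives an inferior design with parameter $\theta$ a mean of $E_\theta\tau$ replications. This is the dynamic counterpart of an OCBA allocation.

Let outputs be normal and let the best mean be $\mu^*$. We say that $F$ has *$J$ groups* if a fraction $f_j>0$ of the designs has gap $\delta_j>0$ and variance $\sigma_j^2$, for $J$ distinct pairs $(\delta_j,\sigma_j)$. Put $I_j=\sigma_j^2/\delta_j^2$, and let $n_j$ be the mean of $\tau$ in group $j$.

**Theorem 3.** *(i) Suppose the $J$ groups have distinct variances, and the best design has variance $\sigma_j^2$ with probability $f_j$. Let $\delta_j=\gamma d_j$ and $c=c_0/\gamma^2$, with $d_j,c_0>0$ fixed. Define*

$$
n_j^*=I_j(\lambda-2\log I_j)_+,\qquad\text{where }\lambda\text{ solves }\sum_jf_jn_j^*=c. \tag{3}
$$

*As $\gamma\to0$,*

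$$
\Psi(c)=\sum_jf_j\big(1-e^{-n_j^*/(2I_j)}\big)+o(1),
$$

*and every optimal rule has $n_j=n_j^*+o(c)$.*

*(ii) Suppose all designs have variance $\sigma^2$, and let $S=\int\sigma^2(\mu^*-\mu)^{-2}\,dF\in(0,\infty]$. Then $\Psi(c)\le1-e^{-c/(2S)}$.*

*If in addition $F$ has $J$ groups, let $w_j=f_jI_j/S$ be their OCBA shares and put $\mathcal E=-\sum_jw_j\log w_j$. The least $c=c(\alpha)$ with $\Psi(c)\ge1-\alpha$ satisfies*

$$
-o(1)\ \le\ c(\alpha)-2S\Big(\log\frac1\alpha+\mathcal E\Big)\ \le\ 1+2\sum_jf_j\sqrt{I_j}.
$$

*The lower bound holds as $\alpha\to0$. The upper bound holds for all $\alpha\in(0,1)$, and comes from a rule with*

$$
n_j\le I_j\big(\lambda-2\log(f_jI_j)\big)+1+2\sqrt{I_j},\qquad\lambda=2\log(S/\alpha).
$$

*Proof:* See Appendix C.3.

**Remark 1.** Cao et al. (2023) allocate $I_i(\lambda-2\log I_i)$ replications multiplied by $T/(T+\sum_lI_l)$, and they freeze the proportions at budgets where this would turn negative. In the setting of (i), the dynamic optimum drops the multiplier and abandons the hardest designs at small budgets. The maximization that yields (3) is the classical search problem of Koopman (1957). The expansion in (ii) is in line with the testing results of Lorden (1977) and Fellouris and Tartakovsky (2012). Theorem 1 is what turns these calculations into statements about all R&S policies.

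### 4.3. Budget allocation algorithm

The algorithm estimates Problem $\mathcal P1$ from a small pilot, screens designs by an index, and compares the survivors in a playoff. For $k\ge16$ set

$$
H=\lceil\log\log k\rceil,\qquad r_0=\lceil\tfrac12\log_2H\rceil,\qquad m=\lceil k^{1/4}\rceil .
$$

An output is *rounded* by clipping it to $[-2^H,2^H]$ and moving it toward zero to a multiple of $2^{-H}$. There are $e^{O(H^2)}=k^{o(1)}$ strings of at most $H$ rounded outputs. A design is *complete* once screening has given it $H$ replications.

**The index.** Let $\hat P$ and $\hat Q$ be laws on strings of length $H$, and write $\hat P(x)$ and $\hat Q(x)$ for the probabilities of a prefix $x$. For a price $\lambda>0$ define

$$
u_\lambda(x)=\begin{cases}\hat P(x),&|x|=H,\\[2pt] \max\Big\{0,\ \sum_yu_\lambda(xy)-\lambda\hat Q(x)\Big\},&|x|<H.\end{cases} \tag{4}
$$

The index of $x$ is $\sup\{\lambda:u_\lambda(x)>0\}$, with $\sup\emptyset=0$. Let $\tau_\lambda$ stop at time $H$, or earlier as soon as the index is at most $\lambda$. By backward induction, $\tau_\lambda$ maximizes $\hat P(\tau=H)-\lambda E_{\hat Q}\tau$. As $\lambda$ falls from 1 to 0, it runs through finitely many rules

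$$
0=\tau^0\le\tau^1\le\dots\le\tau^s .
$$

They can be computed in time polynomial in the number of strings, because $u_\lambda(x)$ is piecewise linear in $\lambda$ with breaks only at indices.

**The playoff.** It starts with at most $\lceil k2^{-r_0}\rceil$ designs. In round $r=r_0,r_0+1,\dots$, each remaining design receives $\lceil2^r/r^2\rceil$ fresh replications. The $\lceil k2^{-r-1}\rceil$ designs with the largest means in that round are kept, or all of them if fewer remain. The playoff ends when one design is left.

> **Algorithm 1.**
>
> **Input:** $k$, and optionally the law $P_k^*$.
>
> 1. Run $m^2$ replications of each of the first $m$ designs. Let $\hat Q$ be the empirical law of their first $H$ rounded outputs.
> 2. If $P_k^*$ is supplied, let $\hat P$ be its rounded version. Otherwise let $\hat P$ be the empirical law of $m$ fresh rounded strings from the pilot design with the largest sample mean. Discard the pilot designs.
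> 3. Compute $\tau^1,\dots,\tau^s$ from (4).
> 4. For $l=1,\dots,s$, sweep through the other designs in order, advancing each from $\tau^{l-1}$ to $\tau^l$. After the last sweep, screening steps are idle.
> 5. After every $\lceil k/\sqrt{r_0}\rceil$ screening steps, pause for $\lceil6k/r_0\rceil$ steps. Use the pause for a playoff among the complete designs, admitting only the first $\lceil k2^{-r_0}\rceil$ to have become complete.
>
> **Output:** whenever the budget runs out, the winner from the last finished pause, or any design if there is none.

Idle steps are charged to the budget, so the schedule is deterministic.

**Lemma 2.** *A playoff uses at most $6k/r_0$ replications. Under Assumptions 1 and 2, if the best design enters, it wins with probability tending to one for any sequence $r_0\to\infty$, uniformly over the entrants.*

*Proof:* See Appendix A.2.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $c,\varepsilon>0$. For all large $k$, some rule $\tau\le H$ based on rounded outputs has $E_{Q_k}\tau\le c$ and $P_k^*(\tau=H)\ge\Psi(c)-\varepsilon$. Moreover, $\Psi(c)\to1$ as $c\to\infty$.*

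*Proof:* See Appendix A.3.

The optional input can be omitted when the best design is not isolated, in the following sense.

**Assumption 3.** The parameter $\theta_0$ is non-random and $\mu^*=\mu(\theta_0)$. For large $k$, at least $k^{4/5}$ designs have $\delta_j\le1/\log k$. Uniformly over designs with $\delta_j\le2/\log k$, the total variation distance between single outputs from $P_{\theta_j}$ and $P_{\theta_0}$ is $o(1/\log\log k)$.

The last requirement is automatic for normal outputs with a common variance.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Suppose that either $P_k^*$ is supplied or Assumption 3 holds. Then the PCS of Algorithm 1 at budget $T$ satisfies*

$$
\lim_{k\to\infty}\ \sup_{T\ge0}\ \big\{V_k(T)-\mathrm{PCS}_k(T)\big\}=0 .
$$

*Proof:* See Appendix C.1, which also proves Theorem 1.

**Remark 2.** The optimal proportions depend on the budget, yet knowing the budget in advance has no value in the limit. This agrees with the small differences that Cao et al. (2023) observe between their two algorithms, only one of which uses the final budget.

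## 5. Examples

The examples are analytic, and all have normal outputs.

*Example 1 (slippage).* Let all inferior designs have the same gap, with a common variance and $I=100$. By Theorems 1 and 3(ii), the least budget for a limiting PCS of $0.95$ lies between $599k$ and $621k$.

*Example 2 (two variances).* In Theorem 3(i), take $f_1=f_2=1/2$, $I_2=10I_1$ and $c=2I_1$. Rule (3) gives $n_1^*=4I_1$ and $n_2^*=0$. The optimal PCS tends to $(1-e^{-2})/2\approx0.43$. By inequality (C.1) below, any rule whose mean allocations follow the OCBA proportions achieves at most $1-e^{-2/11}\approx0.17$.

*Example 3 (vanishing gaps).* Let $\delta_j=(j/k)^{1/\beta}$, with a common variance and a fixed best mean. If $\beta>2$, all three assumptions hold, so Algorithm 1 is asymptotically optimal at every budget with input $k$ alone. If $\beta\le2$, then $S=\infty$. Proposition 1 and Theorem 3(ii) then show that every policy has vanishing PCS at every linear budget.

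The same dichotomy holds for the Bayesian dynamic program.

**Corollary 1.** *Let the variance be common, and let the $k$ means be independent draws from a compactly supported prior $F$ with right endpoint $\bar\mu$. Suppose $F$ has a density that is bounded away from $\bar\mu$, and that near $\bar\mu$ lies between two positive multiples of $(\bar\mu-\mu)^{a-1}$, where $a>0$. Let $G$ be the point mass at $\bar\mu$, and let $T/k\to c\in(0,\infty)$. Then the Bayes-optimal PCS tends to $\Psi(c)$, which is positive exactly when $a>2$. Algorithm 1 attains this limit with input $k$ alone.*

Here "bounded away from $\bar\mu$" means bounded above outside each neighborhood of $\bar\mu$.

*Proof:* See Appendix C.4.

## 6. Conclusion

With many designs, the sequential allocation problem reduces to deciding when to abandon one design, and the designs interact only through a price per replication. This determines the optimal PCS, gives an algorithm that attains it at every budget, and puts the logarithmic correction to OCBA on a dynamic footing.

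The results are limits in $k$ and come without a rate. The parameters of Algorithm 1 were chosen for the proof and are not suggested for practice. Problems in which a few near-ties absorb most of the budget fall outside Theorem 1. Rates of convergence and a practical version of the learning step remain open.

## Appendix A. Proof of Lemmas

### A.1. Proof of Lemma 1

A rule corresponds to functions $a_n(x_1,\dots,x_n)=\Pr(\tau>n\mid x_1,\dots,x_n)$ with $1\ge a_0\ge a_1\ge\dots\ge0$. These sequences form a convex set. By the Banach–Alaoglu theorem, it is compact in the product of the weak-* topologies of $L^\infty$ (compare Baxter and Chacon, 1977).

The cost $E_Q\tau=\sum_nE_Qa_n$ is affine and lower semicontinuous. The probability $P^*(\tau=\infty)=\inf_nE_{P^*}a_n$ is affine and upper semicontinuous, and so is each $P_\theta(\tau=\infty)$. This gives attainment and concavity, also for $\Psi_H$. Both objectives are at most $a_0\le c$, which gives continuity at zero. Concavity gives it elsewhere.

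Truncating rules shows that $\Psi\le\Psi_{H+1}\le\Psi_H$. Let $\psi=\lim_H\Psi_H(c)$. The sets $\{E_Q\tau\le c,\ E_{P^*}a_{H-1}\ge\psi\}$ are nonempty, compact and decreasing in $H$. A rule in their intersection shows that $\Psi(c)\ge\psi$. ∎

### A.2. Proof of Lemma 2

Round $r$ is played only if $k2^{-r}>1$, so it involves at most $2k2^{-r}$ designs. Its cost is at most $2k(r^{-2}+2^{-r})$. The sum over $r\ge r_0$ is at most $6k/r_0$.

Put $N=k2^{-r-1}$, and define $x$ by $Ckx^\beta=N/2$. The best design is dropped in round $r$ only if at least $N$ others tie or beat it. By Assumption 2, at least $N/2$ of those have $\delta_j>x$. By Chebyshev's inequality, each such design ties or beats it with probability at most $2B^2r^22^{-r}/x^2$. At most $4N$ designs take part, so Markov's inequality bounds the probability of dropping the best by

$$
16B^2r^22^{-r}/x^2=O\big(r^22^{-r(1-2/\beta)}\big).
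$$

Since $\beta>2$, the sum over $r\ge r_0$ tends to zero. ∎

### A.3. Proof of Lemma 3

We follow a fixed-horizon rule by a cheap continuation. It suffices to prove the bound with $3\varepsilon$ in place of $\varepsilon$.

*The continuation.* Fix $\kappa\in(1/\beta,1/2)$, and choose $r_1$ with

$$
\sum_{r\ge r_1}B^22^{r(2\kappa-1)}\le\min(\varepsilon,1/4).
$$

Take fresh batches of sizes $n=2^{r_1},2^{r_1+1},\dots$. Stop after a batch whose rounded outputs have mean below $\mu^*-2n^{-\kappa}$, or at the horizon $H$.

Rounding does not increase second moments, and it changes means by at most $(1+B^2)2^{-H}$. For large $k$ this is at most $n^{-\kappa}$ for all $n\le H$. By Chebyshev's inequality, the best design fails a batch of size $n$ with probability at most $B^2n^{2\kappa-1}$. It therefore reaches the horizon with probability at least $1-\varepsilon$.

An inferior design with $\delta_j\ge4n^{-\kappa}$ passes such a batch with probability at most $1/4$. Since batch sizes only double, its expected cost is at most $g_j=C'(1+\delta_j^{-1/\kappa})$, with $C'$ independent of $k$. Because $\kappa\beta>1$, Assumption 2 makes the $g_j$ uniformly integrable under the laws $F_k$.

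In particular, the continuation alone has $Q_k$-cost at most a constant $c_\varepsilon$. Truncating it at a fixed $h$ and using (2) gives $\Psi_h(c_\varepsilon+1)\ge1-2\varepsilon$ for every $h$. By Lemma 1, $\Psi(c)\to1$ as $c\to\infty$.

*The first stage.* Choose $c'<c$ with $\Psi(c')\ge\Psi(c)-\varepsilon$. For a fixed $h$, take a rule attaining $\Psi_h(c')$. The rounding partitions are nested and generate the Borel sets. Hence the conditional continuation probabilities of this rule can be approximated in measure by functions of rounded outputs. Together with (2), this gives rules $\tau'\le h$, based on rounded outputs, with

$$
E_{Q_k}\tau'\le c'+o(1),\qquad P_k^*(\tau'=h)\ge\Psi(c')-o(1).
$$

Run $\tau'$, and start the continuation if $\tau'=h$. The best design then reaches $H$ with probability at least $\Psi(c)-3\varepsilon$ for large $k$. The added cost is at most the average over $j$ of $P_{\theta_j}(\tau'=h)\,g_j$. The average of $P_{\theta_j}(\tau'=h)$ is at most $c/h$ for large $k$. By uniform integrability, a large enough fixed $h$ makes the added cost less than $(c-c')/2$. ∎

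## Appendix B. Proof of Propositions

### B.1. Proof of Proposition 1

In this proof $H$ is a fixed integer and $\varepsilon\in(0,1/2)$. Let $\lambda\ge0$ be a supergradient of $\Psi_H$ at $c$, and put $v=\Psi_H(c)-\lambda c$. Every rule $\tau\le H$ satisfies

$$
P^*(\tau=H)-\lambda E_Q\tau\le v. \tag{B.1}
$$

Call a design complete once it has $H$ replications. By raising the budget to $T+H$, we may assume that the policy completes the design it selects. We also replace the law of the first $H$ outputs of the best design by their law under $P^*$, keeping the conditional law of its later outputs. By (2), this changes the PCS by $o(1)$. Write $p_\theta$, $p^*$ and $q$ for densities of the first $H$ outputs.

**Step 1: finitely many classes.** By compactness, $\underline p=\min_\theta p_\theta$ is positive everywhere. By monotone convergence, there is $\rho\in(0,1)$ such that

$$
\phi_0=\min(\rho p^*,\underline p)\qquad\text{has mass}\qquad\int\phi_0\ge(1-\varepsilon)\rho .
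$$

The infimum of the densities over a shrinking ball around $\theta$ increases to $p_\theta$. By compactness, $\Theta$ can therefore be split into cells $\Theta_1,\dots,\Theta_M$ with $\int\inf_{\theta\in\Theta_a}p_\theta\ge1-\varepsilon$. These infima are measurable, since they may be taken over countable dense subsets. Put $\phi_a=\inf_{\theta\in\Theta_a}p_\theta-\phi_0\ge0$.

For an inferior design with $\theta\in\Theta_a$, use the mixture

$$
p_\theta=\phi_0+\phi_a+(p_\theta-\phi_0-\phi_a).
$$

The design is in class $0$, in class $a$, or *exceptional*, according to the component that generates its first $H$ outputs. For the best design use $p^*=\phi_0/\rho+(p^*-\phi_0/\rho)$, so that it is either in class $0$ or exceptional. These choices are independent across designs and independent of the order of presentation. The first $H$ outputs of every member of class $a\ge0$ have the same density $R_a=\phi_a/\int\phi_a$. Components of mass zero are ignored.

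Let $k_a$ be the size of class $a$. With probability at least $1-\varepsilon-o(1)$, the best design is in class $0$ and every $k_a$ is within $k^{2/3}$ of its mean. Condition on any assignment of classes with these properties. Put $n=\sum_ak_a$ and $\tilde q=\sum_a(k_a/k)R_a$. Then $k/k_0$ is bounded, and for large $k$,

$$
\|R_0-p^*\|_1\le2\varepsilon,\qquad\|\tilde q-q\|_1\le2\varepsilon . \tag{B.2}
$$

The second bound uses (2) and the fact that each exceptional component has mass at most $\varepsilon$.

**Step 2: the best design is a random member of its class.** Consider a reduced experiment. The $n$ non-exceptional designs are arranged in random order. Each can be sampled at most $H$ times, and its class is revealed on completion.

The given policy can be reproduced in this experiment. Insert the exceptional designs at random positions and simulate their outputs. For each class, prepare a uniformly shuffled list of its members. When a design is completed, give it the next identity on the list of its class, and simulate its later outputs accordingly. This produces the correct joint law, because within a class the first $H$ outputs carry no information about identity.

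Let $A$ be the number of class-$0$ designs that are completed. The position $U$ of the best design on its list is uniform on $\{1,\dots,k_0\}$, and a correct selection requires $U\le A$. Hence, for every $y\ge0$, the conditional PCS is at most

$$
y+\Pr(A>yk_0). \tag{B.3}
$$

**Step 3: a tail bound for $A$.** First suppose that the $n$ classes are drawn independently, with probabilities $k_a/n$. Let the policy stop if a list runs out.

Charge each design $\lambda$ per replication, and pay it $k/k_0$ if it is completed and belongs to class $0$. The optimal expected net reward of one design is

$$
\frac kn\,\sup_{\tau\le H}\Big\{R_0(\tau=H)-\lambda\int\tau\,\tilde q\Big\}\ \le\ \frac kn\big(v+(2+2\lambda H)\varepsilon\big),
$$

by (B.1) and (B.2).

Sum the Snell envelopes of the $n$ reward processes, each evaluated at the current sample size of its design. By independence, this sum is a supermartingale under every policy. It dominates the total net reward, has bounded increments, and takes at most $kH$ steps. By the Azuma–Hoeffding inequality, there is $\eta>0$, independent of $k$ and of the policy, such that with probability at least $1-e^{-\eta k}$,

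$$
\frac k{k_0}A-\lambda(T+H)\le k\big(v+(3+2\lambda H)\varepsilon\big).
$$

For large $k$ this implies $A\le yk_0$, where $y=\Psi_H(c)+(4+2\lambda H)\varepsilon$.

The reduced experiment is the independent one conditioned on the class sizes being exactly $(k_a)$. A sample of size $n$ from a distribution on $M+1$ points, with masses that are multiples of $1/n$, has exactly that empirical distribution with probability at least $(n+1)^{-M-1}$ (Cover and Thomas, 2006, Theorem 11.1.4). In the reduced experiment, therefore,

$$
\Pr(A>yk_0)\le(k+1)^{M+1}e^{-\eta k}\to0 .
$$

With (B.3) and Step 1, this gives $\limsup_kV_k(T)\le\Psi_H(c)+(5+2\lambda H)\varepsilon$. Let $\varepsilon\to0$, then let $H\to\infty$ and use Lemma 1. ∎

### B.2. Proof of Proposition 2

By Theorem 2, such a sequence would give one rule $\tau$ that solves Problem $\mathcal P1$ for two best means. Let $\delta$ be one of them. We have $\Psi(c)<1$ by Theorem 3(ii), while $\Psi$ tends to 1 by Lemma 3. So $\Psi(c)>0$, and $\Psi$ has a supergradient $\lambda>0$ at $c$. The rule $\tau$ maximizes $P_\delta(\tau=\infty)-\lambda E_0\tau$.

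At a history where the likelihood ratio of mean $\delta$ to mean $0$ is $z$, the gain from continuing optimally rather than stopping is

$$
g(z)=\sup_{\tau'\ge1}\{zP_\delta(\tau'=\infty)-\lambda E_0\tau'\}.
$$

This function is convex, equals $-\lambda$ at zero, and tends to infinity. It therefore changes sign exactly once. An optimal rule must almost surely stop below that point and continue above it.

Thus, on the event $\{\tau>0\}$, which has positive probability, $\tau$ is the first passage of the partial sums below a line of slope $\delta/2$. Lines of different slopes give different passage times with positive probability, a contradiction. ∎

## Appendix C. Proof of Theorems and the Corollary

### C.1. Proof of Theorems 1 and 4

We show that, for each $c>0$, Algorithm 1 satisfies

$$
\liminf_k\ \inf_{T\ge ck}\ \mathrm{PCS}_k(T)\ge\Psi(c). \tag{$*$}
$$

*The pilot.* It costs $m^3+mH=o(k)$. Since $m^2/k\to0$, the pilot parameters can be coupled, with probability $1-o(1)$, to $m$ independent draws from $F_k$. In particular the pilot misses the best design with probability $1-o(1)$. An empirical law of $m$ independent draws on $D$ points has expected $L^1$ error at most $\sqrt{D/m}$, which here is $k^{-1/8+o(1)}$. So, with probability tending to one, $\hat Q$ is within $o(1/H)$ of $Q_k$ on rounded strings.

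Under Assumption 3, the pilot contains a design with gap at most $1/\log k$, except with probability at most $(1-k^{-1/5})^m\to0$. All pilot sample means are accurate to $1/(2\log k)$, except with probability at most $4B^2\log^2k/m\to0$. The design chosen in step 2 then has gap at most $2/\log k$, so the law of $H$ of its outputs is within $o(1)$ of $P_k^*$. Under either hypothesis of Theorem 4, $\hat P$ is therefore within $o(1)$ of $P_k^*$ on rounded strings.

Condition on a pilot with these properties. The average output law of the remaining designs differs from $Q_k$ by $O(m/k)$.

*Screening.* Fix $0<c''<c'<c$. Choose $l$ and $t\in[0,1]$ so that the mixture using $\tau^l$ with probability $t$, and $\tau^{l-1}$ otherwise, has $\hat Q$-cost $c'$. If $\tau^s$ costs less than $c'$, take $l=s$ and $t=1$.

By continuity, $\tau^{l-1}$ and $\tau^l$ are both optimal at the price where one replaces the other, and $\tau^s$ is optimal at price zero. The mixture therefore maximizes $\hat P(\tau=H)$ among rules of $\hat Q$-cost at most $c'$. The rules given by Lemma 3 for $c''$ are among these for large $k$. Hence the mixture has

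$$
P_k^*(\tau=H)\ge\Psi(c'')-o(1),\qquad E_{Q_k}\tau\le c'+o(1).
$$

Consider the number of screening steps needed to finish sweep $l-1$ and the first fraction $t$ of sweep $l$. Its mean is at most $(c'+o(1))k$. Given the order of the designs, it is a sum of independent variables in $[0,H]$. Its conditional mean is, up to a constant, the sum of a sample without replacement from numbers in $[0,H]$. Its variance is therefore $O(kH^2)$, and it is below $(c+c')k/2$ with probability tending to one.

The position of the best design is uniform and independent of its outputs. It is thus complete within $(c+c')k/2$ screening steps with probability at least $\Psi(c'')-o(1)$.

*The playoff.* For every $T\ge ck$, the last finished pause began after at least $(c-o(1))k$ screening steps. At most $ck/H\le k2^{-r_0}$ designs become complete in the first $ck$ screening steps. So, on the event above, the best design enters that playoff. By Lemma 2 it wins with probability $1-o(1)$. Letting $c''\uparrow c$ proves $(*)$.

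*Conclusion.* Algorithm 1 is admissible in Problem $\mathcal P$, with or without its optional input. Hence $\mathrm{PCS}_k(T)\le V_k(T)$. Take any subsequence along which $T/k\to c\in[0,\infty]$.

- If $0<c<\infty$, both quantities tend to $\Psi(c)$, by $(*)$, continuity of $\Psi$ and Proposition 1.
- If $c=0$, both tend to zero, because $V_k$ is monotone and $\Psi(\varepsilon)\le\varepsilon$.
- If $c=\infty$, both tend to one, by $(*)$ and Lemma 3.

This proves the uniform statements of both theorems. ∎

### C.2. Proof of Theorem 2

Suppose $\varphi$ is attainable, and fix $\theta^1,\dots,\theta^d\in\Theta^*$. Let $\mathcal D$ be the set of $y\in\mathbb R^d$ for which some rule of cost at most $c$ has $P_{\theta^i}(\tau=\infty)\ge y_i$ for all $i$. By Appendix A.1, $\mathcal D$ is closed and convex. It is also closed under decreasing coordinates.

If $(\varphi(\theta^i))_i\notin\mathcal D$, separation gives a probability vector $g$ with $\sum_ig_i\varphi(\theta^i)>\Psi(c)$, where $\Psi$ is computed for the law $G$ with masses $g_i$ at $\theta^i$. This contradicts Proposition 1. So every finite subset of $\Theta^*$ admits a suitable rule, and compactness gives one rule for all of $\Theta^*$.

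Conversely, let $E_Q\tau\le c$. By (2), we can let $h\to\infty$ so slowly that $h=o(\sqrt k)$ and $E_{Q_k}\min(\tau,h)\le c+o(1)$. Put $r_0=\lceil\frac12\log_2h\rceil$ and reserve $\lceil6k/r_0\rceil$ replications. Apply $\min(\tau,h)$ to the designs in order until the rest of the budget is spent. By the variance bound in Appendix C.1, all but $o(k)$ designs are treated, with probability tending to one. At most $T/h$ designs reach $h$, and the best is among them with probability at least $P_\theta(\tau=\infty)-o(1)$. A playoff and Lemma 2 finish the argument.

For the last claim, we use a comparison in the spirit of Kiefer and Weiss (1957). Given $\tau$, choose the initial probability and the thresholds $b_n$ successively so that the threshold rule $\tau'$ has

$$
P_{\mu^*}(\tau'>n)=P_{\mu^*}(\tau>n)\qquad\text{for all }n .
$$

Let $S_n$ be the sum of the first $n$ outputs. We claim that

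$$
P_{\mu^*}(\tau'>n,\ S_n>x)\ge P_{\mu^*}(\tau>n,\ S_n>x)\qquad\text{for all }x .
$$

This holds at $n=0$, and adding an independent increment preserves it. The threshold then removes the lowest values. So the new tail for $\tau'$ is the minimum of its tail before stopping and the total surviving mass. Each of these two numbers bounds the new tail for $\tau$, which proves the claim by induction.

The likelihood ratio of mean $\mu$ to mean $\mu^*$ increases in $S_n$ if $\mu>\mu^*$ and decreases if $\mu<\mu^*$. Hence $P_\mu(\tau'>n)\ge P_\mu(\tau>n)$ for $\mu\ge\mu^*$, and the reverse holds for $\mu\le\mu^*$. Thus $\tau'$ costs no more than $\tau$ and retains every possible best design at least as often. ∎

### C.3. Proof of Theorem 3

We use two facts about an inferior design with gap $\delta$ and a best design with the same variance. Put $I=\sigma^2/\delta^2$.

First, let $\tau$ have finite mean $n$ under the inferior design. A change of measure, Jensen's inequality and Wald's identity give

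$$
P_{\rm best}(\tau<\infty)\ge e^{-n/(2I)}. \tag{C.1}
$$

Second, let $\tau(a)$ be the first time that the log-likelihood ratio of the inferior to the best design is at least $a\ge0$. Then

$$
P_{\rm best}(\tau(a)<\infty)\le e^{-a},\qquad E_{\rm inferior}\,\tau(a)\le2Ia+1+2\sqrt I. \tag{C.2}
$$

The first bound is the maximal inequality for the likelihood ratio. For the second, the increments $\xi$ are $N(1/(2I),1/I)$. Normal laws have decreasing mean residual life, so the mean overshoot is at most $E[\xi\mid\xi>0]\le1/(2I)+1/\sqrt I$. Wald's identity gives the claim.

**(i)** By (C.1), the value of any feasible rule is at most

$$
K(n)=\sum_jf_j\big(1-e^{-n_j/(2I_j)}\big).
$$

This function is strictly concave. By the Karush–Kuhn–Tucker conditions, (3) is its unique maximizer subject to $n\ge0$ and $\sum_jf_jn_j\le c$. In the variables $\gamma^2n_j$, this optimization problem does not depend on $\gamma$.

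For a matching rule, guess $j$ from the sample variance of $\lceil1/\gamma\rceil$ outputs. The guess is wrong with probability $e^{-\Omega(1/\gamma)}$. On fresh outputs, run $\tau(a_j)$ for group $j$, with $a_j=n_j^*/(2I_j)$.

As a safeguard, also stop when the partial sum of $X-\mu^*+\gamma\min_id_i/2$ over the fresh outputs falls below $-\gamma^{-2}$. The safeguard stops the best design with probability $e^{-\Omega(1/\gamma)}$, and it stops any inferior design in mean time $O(\gamma^{-3})$. Wrong guesses therefore add $o(1)$ to the cost.

By (C.2), this rule has value at least $K(n^*)-o(1)$ and cost at most $c+O(1/\gamma)=c(1+o(1))$. Stopping at time zero with probability $o(1)$ makes it feasible. Hence $\Psi(c)=K(n^*)+o(1)$. Every optimal rule then has $K(n)\ge K(n^*)-o(1)$. Compactness and uniqueness of the maximizer give $\gamma^2(n_j-n_j^*)\to0$.

**(ii)** Let $\alpha=P^*(\tau<\infty)$. By (C.1), $E_\mu\tau\ge2\sigma^2(\mu^*-\mu)^{-2}\log(1/\alpha)$. Integrating over $F$ gives $\Psi(c)\le1-e^{-c/(2S)}$.

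With $J$ groups, stop at the earliest of the times $\tau(a_j)$, one for each group, where $a_j=\log(1/(\alpha w_j))$. By (C.2), the best design is stopped with probability at most $\sum_j\alpha w_j=\alpha$, and $n_j\le2I_ja_j+1+2\sqrt{I_j}$. This is the stated allocation. Averaging with weights $f_j$ gives the upper bound on $c(\alpha)$.

For the lower bound, take any rule of finite cost with $P^*(\tau<\infty)\le\alpha$. Let $P_j$ be the law of the stopped data in group $j$, and put $\bar P=\sum_jw_jP_j$. Wald's identity gives $\mathrm{KL}(P_j\|P^*)=n_j/(2I_j)$. Therefore

$$
\frac{E_Q\tau}{2S}=\sum_jw_j\mathrm{KL}(P_j\|P^*)=\mathrm{KL}(\bar P\|P^*)+\sum_jw_j\mathrm{KL}(P_j\|\bar P).
$$

The first term on the right is at least $\log(1/\alpha)$, since $\bar P(\tau<\infty)=1$. The second is the mutual information between the stopped data and a group drawn from $w$.

For fixed $n$, we have $P^*(\tau\le n)\le\alpha$. So $P_j(\tau\le n)\to0$ as $\alpha\to0$, uniformly over rules, by the Cauchy–Schwarz inequality. The groups have distinct means, so the group can be identified from the stopped data with vanishing error. By Fano's inequality, the mutual information tends to $\mathcal E$. ∎

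### C.4. Proof of Corollary 1

Given the unordered set of means, their order is uniform. The Bayes-optimal PCS is therefore at most $E\,V_k(T)$. Almost surely, $F_k\to F$ and the best mean tends to $\bar\mu$. Proposition 1 and the reverse Fatou lemma give the upper bound $\Psi(c)$. If $a\le2$, then $S=\infty$ and $\Psi(c)=0$, so nothing more is needed.

Let $a>2$ and fix $\beta\in(2,a)$. Assumption 3 holds with probability tending to one, because of order $k/\log^ak$ means lie within $1/\log k$ of $\bar\mu$.

To check Assumption 2, fix $\varepsilon>0$. With probability at least $1-\varepsilon$, the best mean is within $C_1k^{-1/a}$ of $\bar\mu$, for a suitable $C_1$. Given such a best mean, the number $N(x)$ of gaps at most $x$ satisfies

$$
E\,N(x)\le C_2\,kx\,(x+k^{-1/a})^{a-1}.
$$

Put $x_0=\eta k^{-1/a}$. For small $\eta>0$, we have $N(x_0)=0$ with probability at least $1-\varepsilon$. For $x\ge x_0$ we have $E\,N(x)\le C_3kx^a$. The sum of $N(x)/(kx^\beta)$ over dyadic $x\in[x_0,1]$ thus has bounded expectation. By Markov's inequality, Assumption 2 holds with a fixed constant $C$, with probability at least $1-3\varepsilon$.

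Intersect these events with the event that $F_k$ and the best mean are within $\varepsilon_k$ of their limits, where $\varepsilon_k\to0$ slowly. The intersection has probability at least $1-3\varepsilon-o(1)$. Every sequence of configurations chosen from it satisfies Assumptions 1–3, so Theorems 1 and 4 apply uniformly on it. Letting $\varepsilon\to0$ shows that Algorithm 1 attains $\Psi(c)$. This value is positive because $\Psi$ is concave and tends to one. ∎
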